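# Universal Interferometers with ε-Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A programmable interferometer implements an $N\times N$ unitary matrix by tuning phase shifters placed between fixed couplers. Hamerly et al. (2024) showed that a universal device with $N^2$ shifters needs phase shifts of at least about $2.65/\sqrt N$. Known universal designs need phase shifts of $\pi$. We treat the tuning as an $\varepsilon$-perturbation of a frozen random circuit and ask: *Can every unitary be realized exactly when no phase moves by more than $O(1/\sqrt N)$? How does the required range fall as shifters are added?*

We answer both questions up to constant factors. For every fixed $\gamma>0$, large $N$, and any number $n\ge(1+\gamma)N^2$ of shifters, the optimal range is $\Theta(N^{3/2}/n)$. For $L\gg N$ phase layers separated by Haar-random mixers, we also find the exact constant. The reachable set jumps from a vanishing fraction of the unitary group to the whole group at $\varepsilon=\sqrt{\pi^3/6}\,\sqrt N/L$.

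## 1 Introduction

Universal interferometers (Reck et al., 1994; Clements et al., 2016) are the linear layers of optical neural networks and photonic quantum processors. The length, drive voltage and loss of a phase shifter grow with the range it must cover, and this limits the size of such devices.

Hamerly et al. (2024) proved an information-theoretic lower bound of order $1/\sqrt N$ on the phase shifts of a universal circuit. Their 3-MZI mesh attains this order for the *mean* shift over Haar-random targets. Its root-mean-square shift misses the bound by a factor of order $\sqrt{\log N}$. Its *maximum* shift, which the hardware must support, is $\pi$ and misses the bound by a factor of order $\sqrt N$ (their Table 2). Fldzhyan et al. (2026, Section III.D) return to this gap. They observe that the bound leaves room for universal circuits of reduced range, and that these meshes remain far from it.

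Our approach comes from the work of Xiong, Liao and Kyrillidis (2023) on the strong Lottery Ticket Hypothesis. They let each frozen random weight move by at most $\varepsilon$, and trade $\varepsilon$ against the number of weights. Their subset sum argument has two stages. It first reveals random candidates one at a time and tracks the measure of the targets that can be approximated. It then uses further candidates, whose small perturbations add up, to close the remaining gap. A phase shifter of limited range is a perturbation of this kind, which suggests the following question:

> *If each phase of a frozen random interferometer may move by at most $\varepsilon$, how many phases are needed to reach every unitary exactly? Can any other architecture do substantially better?*

The new difficulty is that perturbations of a matrix product do not commute. Each one changes the directions in which the others act. The product must also travel across the whole group, so linearizing at the initial point is not enough. Our contributions are as follows:

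- We show that $L\ge CN$ random layers are exactly universal with range $10\sqrt N/L$. As $N$ and $L/N$ tend to infinity, there is a sharp threshold with constant $\sqrt{\pi^3/6}\approx2.27$.
- We show that *every* universal circuit with $n$ shifters needs range at least $0.76\,N^{3/2}/n$. Deep random circuits are therefore within a factor of 3 of the best architecture.
- We show that $(1+\gamma)N^2$ shifters of range $C_\gamma/\sqrt N$ suffice. With an arbitrarily small proportion of extra shifters, this closes the gaps in both the maximum and the root-mean-square shift.

## 2 Related Works

**Phase-efficient circuits.** The closest work is Hamerly et al. (2024). Their bound uses the Jacobian determinant of a circuit with exactly $N^2$ shifters, so a different argument is needed for larger $n$. Fldzhyan et al. (2026) reduce the range for matrix-vector multiplication by subtracting a reference circuit. Their scheme attenuates the target, and its $1/\sqrt N$ scaling depends on the target ensemble; it fails for permutation matrices. For all targets, one can replace each shifter of a universal mesh by $\lceil\pi/\varepsilon\rceil$ small ones. This gives $\varepsilon=O(N^2/n)$, which we improve by a factor of order $\sqrt N$.

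**Layered circuits.** Saygin et al. (2020) proposed phase layers separated by random mixers and studied them numerically. Girouard and Quesada (2026) give an exact decomposition with Fourier mixers and $2N+5$ layers for even $N$. Álvarez-Vizoso and Barral (2025) give a criterion for universality and optimize a geodesic loss numerically. These works allow phases of full range.

**Techniques.** The linear analogue of our problem is to represent every vector with uniformly small coefficients in a random frame (Kashin, 1977; Lyubarskii and Vershynin, 2010). Tracking the measure of approximable targets goes back to Lueker (1998). We obtain uniform estimates through Gaussian smoothing and relative entropy, as in Oliveira (2016), combined with chaining, as in Audibert and Bousquet (2007). We also use the character method of Diaconis and Shahshahani (1981), and the idea of Frieze (1990) of strengthening a weak second moment bound by concentration.

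## 3 Notations and Setup

**Notation.** Throughout, $N\ge2$ and $\mu$ is the Haar probability measure on $\mathrm U(N)$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. We write $E_a=e_ae_a^*$. The set of traceless Hermitian matrices with $\|H\|=1$ is $\mathcal H$. Constants $c,C>0$ are absolute unless a subscript names a parameter. The geodesic distance, and its version modulo a global phase, are
$$d(A,B)=\min\{\|X\|:X=X^*,\ B=Ae^{iX}\},\qquad \rho(A,B)=\min_\alpha d(A,e^{i\alpha}B).$$
Both are bi-invariant, and $\|A-B\|\le d(A,B)\le\frac\pi2\|A-B\|$.

**Setup.** As in Hamerly et al. (2024), a *circuit with $n$ shifters* is a map
$$F(\theta)=W_ne^{i\theta_nE_1}W_{n-1}\cdots W_1e^{i\theta_1E_1}W_0$$
with fixed $W_k\in\mathrm U(N)$. Any product of fixed unitaries and $n$ factors $e^{i\theta_kP_k}$, with $P_k$ rank-one orthogonal projections, has this form. The *reachable set* is $\mathcal R_\varepsilon(F)=F([-\varepsilon,\varepsilon]^n)$. We study
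$$\varepsilon^\star(n,N)=\inf\{\varepsilon:\ \mathcal R_\varepsilon(F)=\mathrm U(N)\text{ for some circuit }F\text{ with }n\text{ shifters}\}.$$
By dimension, universality requires $n\ge N^2$. Our main building block is the following random circuit.

**Assumption 1.** *The circuit has $n=NL$ shifters and equals $F=F_L$, where*
$$F_0=I,\qquad F_j(\theta)=\mathrm{diag}(e^{i\theta_{j,1}},\dots,e^{i\theta_{j,N}})\,V_j\,F_{j-1}(\theta),$$
*and $V_1,\dots,V_L$ are independent Haar unitaries.*

**Remark 1.** *The mixers are drawn once and must serve all targets. As in Hamerly et al. (2024), the model places no cost on the fixed unitaries.*

## 4 Random Layers with ε-Perturbation

Under Assumption 1, index the shifters by $k=(j,a)$. Then
$$\partial_kF=iFQ_k,\qquad Q_k(\theta)=F_{j-1}(\theta)^*V_j^*E_aV_jF_{j-1}(\theta).$$
If each phase moves with speed at most one, the largest possible speed of $F$ in the direction $H$ is
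$$S(\theta,H)=\sum_k|\operatorname{tr}(HQ_k(\theta))|.$$
For fixed $\theta$ and $H$, its mean is $L\,m(H)$, where $m(H)=\mathbb E\sum_a|(VHV^*)_{aa}|$ and $V$ is Haar. We choose $\theta$ after seeing the mixers, so we need estimates that hold for all $\theta$ and $H$ at once.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For each $\tau\in(0,1)$ there are $c_\tau,C_\tau>0$ such that, if $L\ge C_\tau N$, then with probability at least $1-4e^{-c_\tau n}$,*
$$|S(\theta,H)-L\,m(H)|\le\tau L\quad\text{for all }H\in\mathcal H,\ \|\theta\|_\infty\le c_\tau/\sqrt L.$$

*(b) For each $\gamma\in(0,1]$ there is $c_\gamma\in(0,1]$ such that, if $N\ge4/\gamma$ and $L=\lceil(1+\gamma)N\rceil$, then with probability at least $1-3e^{-n}$,*
$$S(\theta,H)\ge c_\gamma L\quad\text{for all }H\in\mathcal H,\ \|\theta\|_\infty\le c_\gamma/\sqrt L.$$

*Sketch of proof.* The full proof is in Appendix A.

1. Revealing the mixers one at a time gives exponential moment bounds for each fixed $(\theta,H)$.
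2. Independent phase noise of size $\delta/\sqrt L$ moves each $F_jHF_j^*$ by only $O(\delta)$ in root mean square.
3. After adding this noise, every point of the cube has small relative entropy with respect to one fixed prior. The bounds of step 1 then hold uniformly for a smoothed version of $S$.
4. Repeatedly halving the noise removes the smoothing.

**Remark 2.** *Perturbations of size $\varepsilon$ move the circuit a distance of order $\varepsilon L$, while Theorem 1 only needs $\varepsilon\sqrt L$ to be small. The group has diameter of order $\sqrt N$. The two requirements are compatible once $L$ is a large multiple of $N$.*

## 5 Universality with ε-Perturbation

We start with a lower bound for all architectures. It applies to the root-mean-square shift, and hence to the maximum shift.

**Theorem 2.** *Let $F$ be any circuit with $n$ shifters, and allow all $\theta$ with $\|\theta\|_2\le\varepsilon\sqrt n$.*

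*(a) If every unitary is realized, then $n\varepsilon\ge4(N/3)^{3/2}>0.76\,N^{3/2}$.*

*(b) Let $0<\varphi\le1$ and $n\varepsilon\le\frac12(\varphi N)^{3/2}$. The set of $U$ for which some allowed $\theta$ gives $\operatorname{Re}\operatorname{tr}(U^*F(\theta))\ge\varphi N$ has measure at most $e^{-\varphi^2N^2/4}$.*

*Sketch of proof.* Gaussian phase noise of variance of order $N/n$ preserves much of the overlap with the target. The noisy phases carry $O(n^2\varepsilon^2/N)$ nats of information. A constant normalized overlap with a Haar target requires order $N^2$ nats. See Appendix B.

Random layers attain this order.

**Theorem 3.** *Let Assumption 1 hold, and let $\kappa=\sqrt{\pi^3/6}$.*

*(a) There are absolute constants $c_0,C_0>0$ such that, if $L\ge C_0N$, then with probability at least $1-4e^{-c_0n}$ we have $\mathcal R_\varepsilon(F)=\mathrm U(N)$ for $\varepsilon=10\sqrt N/L$.*

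*(b) For each $\delta\in(0,1)$ there are $c_\delta,C_\delta,N_\delta>0$ such that, if $N\ge N_\delta$ and $L\ge C_\delta N$, then with probability at least $1-4e^{-c_\delta n}$,*
$$\mathcal R_{(1+\delta)\kappa\sqrt N/L}(F)=\mathrm U(N),\qquad \mu\big(\mathcal R_{(1-\delta)\kappa\sqrt N/L}(F)\big)\le\frac7{\delta N}.$$

*Sketch of proof.* We move each phase in the direction that reduces the distance $\rho$ to the target. Far from the target, the relevant $H$ has small operator norm, so $m(H)\approx\sqrt{2/\pi}$. Theorem 1(a) shows that the speed $\sqrt{2/\pi}\,L$ can be attained and cannot be exceeded, up to a small error. Every target is within distance $\pi\sqrt{N/3}$, and most are nearly that far away. The threshold is this distance divided by this speed. See Appendix C.

**Remark 3.** *At the threshold, the total range is $n\varepsilon\approx2.27N^{3/2}$. This is below the value $2.65N^{3/2}$ that Hamerly et al. prove necessary for exactly $N^2$ shifters. Over-parameterization therefore reduces the total range as well as the range of each shifter.*

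Our main theorem removes the need for the large constant $C_0$.

**Theorem 4.** *For each $\gamma>0$ there are $C_\gamma$ and $N_\gamma$ such that, for all $N\ge N_\gamma$ and $n\ge(1+\gamma)N^2$,*
$$0.76\,\frac{N^{3/2}}n\ \le\ \varepsilon^\star(n,N)\ \le\ C_\gamma\,\frac{N^{3/2}}n .$$

*Sketch of proof.* We follow the two-stage plan of Xiong et al. (2023). A first block uses a small fraction of $N^2$ shifters of range $K/\sqrt N$, with $K$ large. By bounding the measure of the approximable targets, we show that it approximates every unitary within a small multiple of $\sqrt N$. A second block, given by Theorem 1(b), removes the remaining error exactly. See Appendix D.

**Remark 4.** *It follows that the least number of shifters of range $\varepsilon$ in a universal circuit is $\Theta(N^2+N^{3/2}/\varepsilon)$. Also, every $N\times N$ matrix of operator norm at most one is a block of a $2N\times2N$ unitary. So $O(N^2)$ shifters of range $O(1/\sqrt N)$ realize all such matrices exactly, without attenuation.*

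## 6 Perturbation Using Sign Gradient Descent

The phases in Theorem 3 are found by sign gradient descent on $\rho$. Call $(\alpha,X)$ a *residual* of $U$ at $\theta$ if
$$U=e^{i\alpha}F(\theta)e^{iX},\qquad X=X^*,\qquad |\alpha|\le\pi,\qquad\|X\|=\rho(F(\theta),U).$$
Minimality forces $\operatorname{tr}X=0$ and $\|X\|_{\rm op}\le\pi$. Otherwise we could shorten $X$ by centering it or by shifting an eigenvalue by $2\pi$.

> **Algorithm 1.** Input: a layered circuit $F$ and a target $U$.
> 1. Set $\theta=0$.
> 2. Compute a residual $(\alpha,X)$ at $\theta$. If $\|X\|$ is within the desired error, return $\theta+(\alpha/L)\mathbf 1$.
> 3. Set $h=\|X\|/(3n^2\sqrt N)$.
> 4. Simultaneously for all $k$, add $h\operatorname{sign}\operatorname{tr}(XQ_k(\theta))$ to $\theta_k$. Go to step 2.

The next lemma bounds how far the phases travel. It is proved in Appendix C.

**Lemma 1.** *Let $v:(0,\infty)\to[v_0,\infty)$ be nondecreasing, with $v_0>0$. Suppose that*
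$$S(\theta,X/\|X\|)\ge1+v(\|X\|)$$
*whenever $\|\theta\|_\infty\le R$ and $X\ne0$ is traceless Hermitian with $\|X\|_{\rm op}\le\pi$. Suppose also that*
$$T:=\int_0^{\rho(F(0),U)}\frac{dr}{v(r)}\le R.$$
*Then the iterates stay in $[-T,T]^n$, each step multiplies $\|X\|$ by at most $1-v_0/(3n^2\sqrt N)$, and $U\in\mathcal R_{T+\pi/L}(F)$.*

In Theorem 3(a) we have $v_0=L/4$. Algorithm 1 then reaches Frobenius error $\eta$ in $O(LN^{5/2}\log(N/\eta))$ steps, while staying within the stated range.

## 7 Concluding Remarks

Treating the tuning range as a perturbation scale determines the trade-off between range and size up to constants. In particular, the order $1/\sqrt N$ is attainable for all targets at once.

Three questions remain. We do not cover exactly $N^2$ shifters, and our constant $C_\gamma$ grows as $\gamma\to0$. The first block in Theorem 4 comes with no efficient programming algorithm. Finally, the best asymptotic value of $n\varepsilon/N^{3/2}$ over all architectures lies between $0.76$ and $2.28$, and we do not determine it.

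## A Proof of Theorem 1

The appendices use the following known facts. Here $V$ is Haar, $Z$ is standard normal, and $\xi_1,\dots,\xi_N$ are independent exponential variables of mean one.

**(F1)** If $\phi:\mathrm U(N)\to\mathbb R$ is $\Lambda$-Lipschitz for $\|\cdot\|$, then $\mathbb Ee^{\lambda(\phi(V)-\mathbb E\phi(V))}\le e^{3\lambda^2\Lambda^2/N}$ for all real $\lambda$. This is Theorem 15 of Meckes and Meckes (2013) with the Herbst argument.

**(F2)** For $k\ge1$, $\mathbb E|\operatorname{tr}V|^{2k}\le k!$ (Rains, 1998) and $\mathbb E|\operatorname{tr}V^k|^2=\min(k,N)$ (Diaconis and Evans, 2001).

**(F3)** For 1-Lipschitz $\phi$ and $h\in\mathbb R^N$, the mean central limit theorem (Goldstein, 2010) gives
$$\Big|\mathbb E\phi\Big(\sum_a h_a(\xi_a-1)\Big)-\mathbb E\phi(\|h\|_2Z)\Big|\le C_1\|h\|_\infty.$$

**(F4)** If $A$ is Hermitian with simple spectrum, the eigenvalues of the leading principal submatrices of $VAV^*$ are uniformly distributed on the Gelfand–Tsetlin polytope (Baryshnikov, 2001).

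**(F5)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $C^k(\det\Sigma)^{-1/2}$. This is the functional form of the slicing theorem (Klartag and Lehec, 2024).

We also use the Gibbs variational inequality: for probability measures $\nu,\Pi$ and bounded $G$,
$$\int G\,d\nu\le\mathrm{KL}(\nu\|\Pi)+\log\int e^G\,d\Pi.\tag{1}$$
Suppose $\Pi$ is deterministic and $G$ is random, with $\mathbb Ee^{G(z)}\le1$ for every $z$. By Markov's inequality and (1), with probability at least $1-e^{-u}$,
$$\int G\,d\nu\le\mathrm{KL}(\nu\|\Pi)+u\quad\text{for all }\nu\text{ simultaneously}.\tag{2}$$

### A.1 A single layer

Define the seminorm $|A|_V=\sum_a|(VAV^*)_{aa}|$. Then $m(A)=\mathbb E|A|_V$ is a conjugation-invariant seminorm.

**Lemma 2.** *Let $A$ be traceless Hermitian.*

1. *$\|A\|/3\le m(A)\le\|A\|$ and $\big|m(A)-\sqrt{2/\pi}\,\|A\|\big|\le C_1\|A\|_{\rm op}$.*
2. *$\mathbb Ee^{\lambda(|A|_V-m(A))}\le e^{12\lambda^2\|A\|^2/N}$ for all real $\lambda$.*
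3. *If $\|A\|=1$ and $\lambda>0$, then $\mathbb Ee^{-\lambda|A|_V}\le(C_2N/\lambda)^{N-1}$.*

*Proof.* (1) Let $h_a$ be the eigenvalues of $A$. The squared moduli of the coordinates of a uniform complex unit vector have the law of $(\xi_a/\sum_b\xi_b)_a$. This vector is independent of $\sum_b\xi_b$, which has mean $N$. Since $\sum h_a=0$, we get $m(A)=\mathbb E|W|$ with $W=\sum h_a(\xi_a-1)$. We have $\mathbb EW^2=\|A\|^2$ and $\mathbb EW^4=3\|A\|^4+6\sum h_a^4\le9\|A\|^4$. Hölder's inequality gives the first claim, and (F3) gives the second.

(2) The quantity $|A|_V$ is the maximum of $\operatorname{tr}(JVAV^*)$ over diagonal sign matrices $J$. Each of these functions is $2\|A\|$-Lipschitz in $V$. Apply (F1).

(3) By continuity, assume that $A$ has simple spectrum. Let $y\in\mathbb R^{N-1}$ list the first $N-1$ diagonal entries of $VAV^*$. They are differences of traces of leading submatrices. By (F4), $y$ is an affine image of a uniform point of a convex set, so its law is log-concave.

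The $N$ diagonal entries are exchangeable, sum to zero, and have second moment $1/(N(N+1))$. Hence $y$ has covariance $(I-\mathbf 1\mathbf 1^\top/N)/(N^2-1)$, whose determinant is $N^{-1}(N^2-1)^{-(N-1)}$. By (F5), its density is at most $(2CN)^{N-1}$. Finally, $|A|_V\ge\|y\|_1$ and $\int e^{-\lambda\|y\|_1}dy=(2/\lambda)^{N-1}$. ∎

For $z=(\theta,H)$, put $A_j(z)=F_{j-1}(\theta)HF_{j-1}(\theta)^*$. Then $S(z)=\sum_{j=1}^L|A_j(z)|_{V_j}$, and $A_j(z)$ involves only the mixers $V_1,\dots,V_{j-1}$.

Let $B_j$ be any traceless Hermitian matrices determined by $V_1,\dots,V_{j-1}$. Successive conditioning and Lemma 2(2) give
$$\mathbb E\exp\Big(\lambda\sum_j\big(|B_j|_{V_j}-m(B_j)\big)-\frac{12\lambda^2}N\sum_j\|B_j\|^2\Big)\le1.\tag{3}$$

### A.2 Smoothing

Assume $L\ge N$. Fix $\delta\in(0,1]$ and set
$$\ell=\log(3/\delta),\qquad R=\delta^2/\sqrt L,\qquad\delta_k=2^{-k}\delta,\qquad s_k=\delta_k/\sqrt L\qquad(k\ge0).$$
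Choose a $\delta_k$-net $\mathcal H_k\subset\mathcal H$ of size at most $(3/\delta_k)^{N^2}$. Let $\Pi_k$ be the product of $\mathcal N(0,(s_k^2+R^2)I_n)$ and the uniform law on $\mathcal H_k$.

For $z=(\theta,H)\in[-R,R]^n\times\mathcal H$, let $H_k$ be a point of $\mathcal H_k$ nearest to $H$. Let $\nu_k^z$ be the product of $\mathcal N(\theta,s_k^2I_n)$ and the point mass at $H_k$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(\nu_k^z\|\Pi_k)\le\frac n2\log(1+4^k\delta^2)+N^2(\ell+k\log2)\le2(k+1)\ell n.\tag{4}$$

**Lemma 3.** *For every choice of mixers and all $j,k$,*
$$\Big(\int\|A_j(z')-A_j(z)\|^2\,d\nu_k^z(z')\Big)^{1/2}\le(1+\sqrt2)\delta_k.$$

*Proof.* Averaging conjugation by $\mathrm{diag}(e^{ig_a})$ over independent $g_a\sim\mathcal N(0,s_k^2)$ fixes diagonal entries and multiplies the others by $e^{-s_k^2}$. As an operator on matrices, this is a contraction within $s_k^2$ of the identity. For $g\sim\mathcal N(0,s_k^2I_n)$, telescoping over the layers therefore gives
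$$\|\mathbb E_gA_j(\theta+g,H)-A_j(\theta,H)\|\le Ls_k^2=\delta_k^2.$$
Both $A_j(\theta+g,H)$ and $A_j(\theta,H)$ have norm one. Expanding the square, their expected squared distance is at most $2\delta_k^2$. Replacing $H$ by $H_k$ moves $A_j$ by at most $\delta_k$. ∎

Define the smoothed speed $\bar S(z)=\int S\,d\nu_0^z$.

**Lemma 4.** *With probability at least $1-2e^{-n}$, we have $|S(z)-\bar S(z)|\le C_3\delta\ell L$ for all $z\in[-R,R]^n\times\mathcal H$.*

*Proof.* Fix $k$. For a pair $(z',z'')$, put $B_j=A_j(z')-A_j(z'')$. Let $G(z',z'')$ be the exponent in (3) with $\lambda=N/\delta_k$. Apply (2) with prior $\Pi_k\otimes\Pi_{k+1}$ and $u=(k+1)n$. Summed over $k\ge0$, the failure probabilities are at most $2e^{-n}$.

On the remaining event, take $\nu=\nu_k^z\otimes\nu_{k+1}^z$. Lemma 3 gives $\int\|B_j\|^2d\nu\le16\delta_k^2$. Using $m(B_j)\le\|B_j\|$ and (4),
$$\Big|\int S\,d\nu_k^z-\int S\,d\nu_{k+1}^z\Big|\le\int\sum_j|B_j|_{V_j}\,d\nu\le\delta_kL\big(4+192+(5k+7)\ell\big).$$
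Since $S$ is bounded and continuous, $\int S\,d\nu_k^z\to S(z)$. Summing over $k$ proves the lemma. ∎

### A.3 Bounding the smoothed speed

**Part (a).** Choose $\delta$ with $(C_3\ell+16)\delta\le\tau$, and assume $L\ge\ell N/\delta^2$. By (3), both functions
$$G_\pm(\theta',H')=\pm\delta N\big(S(\theta',H')-Lm(H')\big)-12\delta^2n$$
satisfy $\mathbb Ee^{G_\pm}\le1$. The first bound in (4) gives $\mathrm{KL}(\nu_0^z\|\Pi_0)\le2\delta^2n$.

Apply (2) with $u=\delta^2n$. With probability at least $1-2e^{-\delta^2n}$, we get $|\bar S(z)-Lm(H_0)|\le15\delta L$ for all $z$. Also $|m(H)-m(H_0)|\le\delta$. Together with Lemma 4, this proves (a) with $c_\tau=\delta^2$.

**Part (b).** The hypotheses give $(N-1)L\ge(1+\gamma/2)N^2$ and $L\le2N$. For small $t\in(0,1)$, take $\delta=t^{1+\gamma/4}$ and $\lambda=C_2N/t$. By Lemma 2(3) and successive conditioning,
$$G=-\lambda S+(N-1)L\log(1/t)$$
satisfies $\mathbb Ee^G\le1$. Apply (2) with $u=n$, using $\mathrm{KL}(\nu_0^z\|\Pi_0)\le n/2+N^2\ell$. With probability at least $1-e^{-n}$, for all $z$,
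$$\lambda\bar S(z)\ge(N-1)L\log\frac1t-N^2\ell-3N^2\ge N^2\Big(\frac\gamma4\log\frac1t-5\Big).$$
For $t$ small in terms of $\gamma$, the right side is at least $N^2$, so $\bar S(z)\ge tL/(2C_2)$. Moreover, $\delta\ell=o(t)$ as $t\to0$. We may therefore fix $t=t(\gamma)$ so that Lemma 4 gives $S(z)\ge tL/(4C_2)$. Take $c_\gamma=\min\{\delta^2,t/(4C_2)\}$. ∎

## B Proof of Theorem 2

Let $y>0$ satisfy $n\varepsilon\le4y^{3/2}$. Put $s^2=2y/n$ and $g\sim\mathcal N(0,s^2I_n)$. We have
$$\mathbb Ee^{i(\theta_k+g_k)E_1}=e^{i\theta_kE_1}\big(I-(1-e^{-s^2/2})E_1\big).$$
These factors are contractions. By telescoping, $\mathbb EF(\theta+g)-F(\theta)$ has trace norm at most $ns^2/2=y$.

Define
$$\Phi(U)=\log\mathbb E_g\exp\big(4y\operatorname{Re}\operatorname{tr}(U^*F(g))\big).$$
Apply (1) with $\nu=\mathcal N(\theta,s^2I_n)$ and $\Pi=\mathcal N(0,s^2I_n)$. For allowed $\theta$, the relative entropy is at most $n\varepsilon^2/(2s^2)\le4y^2$. Therefore
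$$\operatorname{Re}\operatorname{tr}(U^*F(\theta))\le2y+\frac{\Phi(U)}{4y}.\tag{5}$$
By invariance of Haar measure and (F2),
$$\int e^{\Phi}d\mu=\mathbb Ee^{4y\operatorname{Re}\operatorname{tr}V}=\sum_{k\ge0}\frac{(2y)^{2k}}{(k!)^2}\,\mathbb E|\operatorname{tr}V|^{2k}\le e^{4y^2}.$$

For (a), take $y=(n\varepsilon/4)^{2/3}$. Some $U$ has $\Phi(U)\le4y^2$. Since this $U$ is realized, (5) gives $N\le3y$, which is the claim.

For (b), take $y=\varphi N/4$. By (5), each target in question has $\Phi(U)\ge8y^2$. Markov's inequality bounds their measure by $e^{-4y^2}$. ∎

## C Proof of Theorem 3

### C.1 Distances

Put $D_N=\pi\sqrt{N/3}$.

**Lemma 5.** *We have $\rho(I,U)\le D_N$ for all $U$, and $\int(D_N^2-\rho(I,U)^2)\,d\mu\le11$.*

*Proof.* The $2\pi$-periodic extension of $x^2$ from $[-\pi,\pi]$ is
$$q(x)=\frac{\pi^2}3+4\sum_{k\ge1}\frac{(-1)^k\cos kx}{k^2}.$$
If $\omega_a$ are the eigenangles of $U$, then $\rho(I,U)^2=\min_\alpha\sum_aq(\omega_a-\alpha)$. The average of this sum over $\alpha$ is $D_N^2$, which proves the first claim. The series also gives $D_N^2-\rho(I,U)^2\le4\sum_k|\operatorname{tr}U^k|/k^2$. By (F2), the mean of the right side is at most $4\sum_kk^{-3/2}<11$. ∎

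**Lemma 6.** *Let $(\alpha,X)$ be a residual of $U$ at $\theta$, with $r=\|X\|>0$. For all $u\in\mathbb R^n$,*
$$\rho(F(\theta+u),U)\le r-\frac1r\sum_ku_k\operatorname{tr}(XQ_k(\theta))+\Big(1+\frac1{2r}\Big)\|u\|_1^2.$$

*Proof.* Put $G(t)=F(\theta)^*F(\theta+tu)$, $Y(t)=\sum_ku_kQ_k(\theta+tu)$ and $Y=Y(0)$. Then $G'(t)=iG(t)Y(t)$. Each partial product $F_j$ moves by at most $t\|u\|_1$ in operator norm, so $\|Y(t)-Y\|\le2t\|u\|_1^2$. The curve $G(t)e^{-itY}$ starts at $I$ and has speed $\|Y(t)-Y\|$. Hence $d(G(1),e^{iY})\le\|u\|_1^2$.

The derivative of $A\mapsto e^{iA}$ in a Hermitian direction $B$ is $i\int_0^1e^{isA}Be^{i(1-s)A}ds$, which has norm at most $\|B\|$. Thus $d(e^{iY},e^{iX})\le\|X-Y\|$, and
$$\rho(F(\theta+u),U)\le\|X-Y\|+\|u\|_1^2.$$
Finally, $\|X-Y\|\le r-\operatorname{tr}(XY)/r+\|Y\|^2/(2r)$ and $\|Y\|\le\|u\|_1$. ∎

### C.2 Proof of Lemma 1

Run the algorithm with desired error zero. Let $\theta^t$ be the iterates and $r_t=\rho(F(\theta^t),U)$. We show by induction that
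$$\|\theta^t\|_\infty\le\int_{r_t}^{r_0}\frac{dr}{v(r)}\le T.$$
This holds for $t=0$. Assume it holds at step $t$, with $r_t>0$. The step has $\|u\|_1\le nh$, and $r_t\le2\sqrt N$ by Lemma 5. The last term in Lemma 6 is therefore at most $h(r_t+\frac12)/(3\sqrt N)\le h$. It follows that
$$r_{t+1}\le r_t-h\big(S(\theta^t,X/r_t)-1\big)\le r_t-h\,v(r_t).$$
This gives the stated contraction. Since $v$ is nondecreasing, it also gives $h\le\int_{r_{t+1}}^{r_t}dr/v(r)$, which completes the induction.

The step sizes are summable. So the iterates stop at, or converge to, some $\theta\in[-T,T]^n$ with $U=e^{i\alpha}F(\theta)$ and $|\alpha|\le\pi$. Adding $\alpha/L$ to every phase multiplies $F$ by $e^{i\alpha}$. ∎

### C.3 Coverage and the threshold

**Part (a).** Use Theorem 1(a) with $\tau=1/24$, and take $C_0\ge\max(C_\tau,24)$. Since $m\ge1/3$ on $\mathcal H$, the first hypothesis of Lemma 1 holds with $v\equiv L/4$ and $R=c_\tau/\sqrt L$. For every target, $T\le4D_N/L$. This is at most $R$ if $C_0$ is large enough. Finally, $(4D_N+\pi)/L\le10\sqrt N/L$.

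**Part (b).** Put $a=\sqrt{2/\pi}$, so that $\kappa\sqrt N=D_N/a$. Use Theorem 1(a) with $\tau=\delta/24$, and put $R=c_\tau/\sqrt L$ and $r_*=C_1\pi/\tau$. Choose $C_\delta\ge C_\tau$ so large that $L\ge1/\tau$ and $4D_N/L\le R$. By Lemma 2(1), for traceless Hermitian $X$,
$$|S(\theta,X/\|X\|)-aL|\le2\tau L\quad\text{if }\|\theta\|_\infty\le R,\ \|X\|_{\rm op}\le\pi,\ \|X\|\ge r_*.\tag{6}$$

For coverage, apply Lemma 1 with $v=L/4$ on $(0,r_*)$ and $v=(a-3\tau)L$ on $[r_*,\infty)$. Every target is reached with range at most
$$\frac1L\Big(4r_*+\frac{D_N}{a-3\tau}+\pi\Big).$$
For large $N$, this is at most $(1+\delta)D_N/(aL)$.

For the converse, let $\|\theta\|_\infty\le\varepsilon=(1-\delta)D_N/(aL)$, and note that $\varepsilon\le R$. The function $r(t)=\rho(F(t\theta),F(0))$ is Lipschitz on $[0,1]$, and $r(0)=0$. Apply Lemma 6 at $t\theta$ with target $F(0)$ and $u=h\theta$, and let $h\downarrow0$. By (6), $r'(t)\le\varepsilon(a+2\tau)L$ for almost every $t$ with $r(t)\ge r_*$. Hence, for large $N$,
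$$r(1)\le r_*+\varepsilon(a+2\tau)L\le(1-\delta/2)D_N.$$
Every reachable $U$ therefore has $D_N^2-\rho(F(0),U)^2\ge\delta D_N^2/2$. By Lemma 5 and Markov's inequality, these targets have measure at most $22/(\delta D_N^2)\le7/(\delta N)$. ∎

## D Proof of Theorem 4

The first stage is the following lemma.

**Lemma 7.** *For $\gamma,\eta\in(0,1]$ there is $K$ such that the following holds for all large $N$. There is a circuit with $2\lceil\gamma N^2\rceil$ shifters whose reachable set at range $K/\sqrt N$ comes within $d$-distance $4\eta\sqrt N$ of every unitary.*

We prove it in Sections D.1–D.3. Choose $\beta>0$, then an integer $M\ge1$, and then $K$, so that
$$7\beta^{1/4}=\frac{\eta^2}{120},\qquad16\sqrt M\,e^{-M\eta^2/4}\le\frac12,\qquad\Big(\frac2{K\sqrt\beta}\Big)^\gamma\le\frac1{16\sqrt M}.\tag{7}$$

### D.1 A localized density

For $U$ with eigenangles $\omega_a\in[-\pi,\pi]$, put
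$$w(U)=\prod_a\cos^{2MN}(\omega_a/2),\qquad\psi=w\Big/\!\int w\,d\mu.$$
Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, we have $w(U)\le e^{-MNd(I,U)^2/4}$.

Let $r=M^{-1/2}$. If $\|U-I\|_{\rm op}\le r$, then $w(U)\ge(1-r^2/4)^{MN^2}\ge e^{-N^2/2}$. The map $X\mapsto e^{iX}$ is 1-Lipschitz in operator norm and sends the Hermitian ball of radius $\pi$ onto $\mathrm U(N)$. So $\mathrm U(N)$ is covered by $(3\pi/r)^{N^2}$ operator norm balls of radius $r$, all of equal measure. It follows that $\int w\,d\mu\ge(16\sqrt M)^{-N^2}$. Using (7),
$$\|\psi\|_{L^2}^2\le\sup\psi\le(16\sqrt M)^{N^2},\qquad\psi(U)\le\tfrac12\ \text{ if }d(I,U)\ge\eta\sqrt N.\tag{8}$$

Expand $\psi=\sum_\lambda c_\lambda\chi_\lambda$ in irreducible characters, where $\chi_\lambda$ has degree $d_\lambda$. Since $\psi$ is a probability density, $|c_\lambda|\le d_\lambda$. It is a symmetric Laurent polynomial in the eigenvalues, with exponents in $[-MN,MN]$. Hence only highest weights with $MN\ge\lambda_1\ge\dots\ge\lambda_N\ge-MN$ occur.

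### D.2 Adding one shifter at a time

Let $p=\lceil\gamma N^2\rceil$ and $G(\theta)=e^{i\theta_pP_p}\cdots e^{i\theta_1P_1}$, where the $P_k$ are independent uniform rank-one projections. Let the $\theta_k$ be independent and uniform on $[-K/\sqrt N,K/\sqrt N]$. Define
$$f(U)=\mathbb E_\theta\,\psi(G(\theta)^{-1}U).$$
Then $f=T_p\cdots T_1\psi$, where $T_k\phi(U)=\mathbb E_{\theta_k}\phi(e^{-i\theta_kP_k}U)$.

Each $T_k$ preserves the isotypic components of $L^2(\mathrm U(N))$. By Schur's lemma, $\mathbb E_{P_k}T_k^*T_k$ acts on the component containing $\chi_\lambda$ as the scalar
$$a_\lambda=\mathbb E_y\,\frac{\chi_\lambda(e^{iyE_1/\sqrt N})}{d_\lambda}\in[0,1].$$
Here $y$ is the difference of two independent uniform variables on $[-K,K]$. Revealing the $P_k$ one at a time gives
$$\mathbb E\|f\|_{L^2}^2=\sum_\lambda|c_\lambda|^2a_\lambda^p.\tag{9}$$

For $b\in\mathbb R^N$ with mean $\bar b$, write $\operatorname{Var}b=\frac1N\sum_a(b_a-\bar b)^2$. We split (9) into two cases.

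**Case 1: $\operatorname{Var}\lambda\ge\beta N^2$.** We need a Gaussian estimate for characters, of the kind studied by Gorin and Panova (2015), and derive it directly. Put $\sigma_a=(N+1)/2-a$. For a uniform unit vector $v\in\mathbb C^N$, define
$$J_b(y)=\mathbb E\exp\Big(\frac{iy}{\sqrt N}\sum_ab_a|v_a|^2\Big).$$
Weyl's formulas and the Harish-Chandra (1957) integral formula give
$$J_\sigma(y)\,\frac{\chi_\lambda(e^{iyE_1/\sqrt N})}{d_\lambda}=J_{\lambda+\sigma}(y).\tag{10}$$

Suppose $\|b\|_\infty\le(M+1)N$, and put $h_a=(b_a-\bar b)/N^{3/2}$. Then $\|h\|_2^2=\operatorname{Var}b/N^2$ and $\|h\|_\infty=O_M(N^{-1/2})$. Write $|v_a|^2=\xi_a/(N\Gamma)$ with $\Gamma=\frac1N\sum_a\xi_a$. The variable $W=N\sum_ah_a|v_a|^2$ is independent of $\Gamma$, and
$$\Gamma W=\sum_ah_a(\xi_a-1),\qquad \mathbb E|\Gamma W-W|=\mathbb E|\Gamma-1|\;\mathbb E|W|\le\|h\|_2/\sqrt N.$$
Since $|J_b(y)|=|\mathbb Ee^{iyW}|$, (F3) gives, uniformly for $|y|\le2K$,
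$$|J_b(y)|=\exp\Big(-\frac{y^2\operatorname{Var}b}{2N^2}\Big)+O_{M,K}(N^{-1/2}).$$

We have $\operatorname{Var}\sigma\le N^2/12$, so $|J_\sigma(y)|$ is bounded away from zero for large $N$. Both $\lambda$ and $\sigma$ are nonincreasing, so $\operatorname{Var}(\lambda+\sigma)\ge\operatorname{Var}\lambda+\operatorname{Var}\sigma$. By (10), the normalized character has modulus at most $e^{-\beta y^2/2}+o(1)$, uniformly in $\lambda$ and $y$.

The density of $y$ is at most $1/(2K)$. Hence, for large $N$,
$$a_\lambda\le\frac{\sqrt{2\pi}}{2K\sqrt\beta}+o(1)\le\frac2{K\sqrt\beta}.$$
By (7) and (8), these weights contribute at most $1$ to (9).

**Case 2: $\operatorname{Var}\lambda<\beta N^2$.** We use Weyl's dimension formula, the bound $\log(1+x)\le\sqrt x$, and Hölder's inequality:
$$\log d_\lambda=\sum_{a<b}\log\Big(1+\frac{\lambda_a-\lambda_b}{b-a}\Big)\le\Big(\sum_{a<b}(\lambda_a-\lambda_b)^2\Big)^{1/4}\Big(\sum_{a<b}(b-a)^{-2/3}\Big)^{3/4}.$$
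The first sum on the right equals $N^2\operatorname{Var}\lambda$, and the second is at most $3N^{4/3}$. Thus $\log d_\lambda\le3\beta^{1/4}N^2$. These weights contribute at most $(2MN+1)^Ne^{6\beta^{1/4}N^2}$ to (9).

Combining the two cases, for large $N$ we can fix $P_1,\dots,P_p$ such that
$$4\|f\|_{L^2}^2\le e^{7\beta^{1/4}N^2}=e^{\eta^2N^2/120}.$$

### D.3 Growth to the whole group

Let $\mathcal R=\mathcal R_{K/\sqrt N}(G)$, and for $j=1,2$ let $\mathcal A_j=\{U:d(U,\mathcal R)\le j\eta\sqrt N\}$. By (8), $f\le1/2$ outside $\mathcal A_1$. Since $\int f\,d\mu=1$, we get $\int_{\mathcal A_1}f\,d\mu\ge1/2$. The Cauchy–Schwarz inequality then gives $\mu(\mathcal A_1)\ge e^{-\eta^2N^2/120}$.

The function $\phi=d(\cdot,\mathcal R)$ is $\frac\pi2$-Lipschitz for $\|\cdot\|$. For independent Haar $V,V'$ and $t>0$, (F1) gives
$$\mu(\mathcal A_1)\,\mu(\mathcal A_2^c)\,e^{t\eta\sqrt N}\le\mathbb Ee^{t(\phi(V)-\phi(V'))}\le e^{15t^2/N}.$$
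Taking $t=\eta N^{3/2}/30$ yields $\mu(\mathcal A_1)\mu(\mathcal A_2^c)\le e^{-\eta^2N^2/60}$. Hence $\mu(\mathcal A_2)>1/2$ for large $N$.

For any $U$, the sets $\mathcal A_2$ and $U\mathcal A_2^{-1}$ must then intersect, so $U\in\mathcal A_2\mathcal A_2$. By bi-invariance, $d(U,\mathcal R\mathcal R)\le4\eta\sqrt N$. Two copies of $G$ in series, tuned separately, prove Lemma 7. ∎

### D.4 From approximation to exact coverage

The lower bound in Theorem 4 is Theorem 2(a). For the upper bound, we may assume $\gamma\le1$. Put $\gamma'=\gamma/4$ and $L=\lceil(1+\gamma')N\rceil$, and let $N$ be large.

Fix a layered circuit $F$ satisfying Theorem 1(b), with $c=c_{\gamma'}$. Apply Lemma 1 with $v\equiv cL/2$ and $R=c/\sqrt L$. If $d(F(0),W)\le c^2\sqrt N/2$, then $T\le c\sqrt N/L\le R$. So $F$ reaches every such $W$ exactly, with range at most $R+\pi/L\le4/\sqrt N$.

Let $\widetilde G$ be the circuit of Lemma 7 with parameters $\gamma'$ and $\eta=c^2/8$. Given $U$, choose $\theta'$ with $\|\theta'\|_\infty\le K/\sqrt N$ and
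$$d\big(\widetilde G(\theta'),UF(0)^{-1}\big)\le c^2\sqrt N/2.$$
Then $W=\widetilde G(\theta')^{-1}U$ is within the same distance of $F(0)$. Hence $U=\widetilde G(\theta')F(\theta)$ for some $\theta$ with $\|\theta\|_\infty\le4/\sqrt N$.

The combined circuit is universal with range $K'/\sqrt N$, where $K'=\max(K,4)$ depends only on $\gamma$. Its number of shifters is at most $(1+3\gamma')N^2+N+2\le(1+\gamma)N^2$.

Surplus shifters can be held at zero. If $(1+\gamma)N^2\le n\le2C_0N^2$, this gives $\varepsilon^\star(n,N)\le2C_0K'N^{3/2}/n$. If $n>2C_0N^2$, Theorem 3(a) with $L=\lfloor n/N\rfloor$ gives $\varepsilon^\star(n,N)\le20N^{3/2}/n$. ∎
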